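\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\re}{Re}

\title{The Cost of Homogenization: Exponential Delays in\\ Infeasibility Detection by H-PDLP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
H-PDLP applies a restarted Halpern primal-dual hybrid gradient (PDHG) method to a homogeneous self-dual embedding of a linear program (LP), largely in order to detect infeasibility. We show that the embedding can make detection exponentially slower. Consider any LP whose bounds cross the boundary of feasibility nondegenerately, by a small margin $\rho$, and fix the step sizes and the restart frequency. We prove that PDHG on the original LP finds a certificate of tolerance $\varepsilon$ in $O(\log\frac1{\rho\varepsilon})$ iterations. In contrast, both certificate candidates of H-PDLP are rejected from iteration $O(\log\frac1\rho)$ until iteration $K/\rho-O(\log\frac1\rho)$, with an explicit $K>0$. This holds if the objective is nonzero on the basic variables and the run on the boundary LP has a limit that has positive scale and is not orthogonal to the certificate. Under two further nondegeneracy conditions on that run, the rejection starts at the first iteration, for all small $\rho$ outside a set of density zero. We also treat the practical scheme, with preconditioning, adaptive restarts and adaptive primal weights, in exact arithmetic and without presolve. On an LP with two constraints, four variables and a constant margin, it does not stop within $1/(4\varepsilon)$ iterations, while plain PDHG needs $O(\log\frac1\varepsilon)$.
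\end{abstract}

\section{Introduction}

First-order solvers for linear programming (LP) have two ways to certify infeasibility. One is to run a method such as the primal-dual hybrid gradient method (PDHG) on the original problem and to test the direction in which the iterates diverge~\cite{ADLL,LY}. We call this \emph{direct PDHG}. The other is to solve a homogeneous self-dual (HSD) embedding, in which a certificate is a solution to which the iterates can converge~\cite{YTM,SCS}. The second approach is often regarded as the more dependable, and it was much faster in the experiments of~\cite{OD}.

H-PDLP, introduced by Lu and Tang~\cite{LT}, brings the second approach to PDHG. It represents bounds by box cones and converges linearly to a solution of the embedding. It also borrows from the first approach: besides the current point, it tests the displacement since the last restart, for which~\cite{LT} gives no guarantee. One might therefore hope to prove that H-PDLP detects infeasibility at least about as quickly as direct PDHG. We show that no such theorem holds, even with a polynomial loss.

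Three issues must be addressed.
(1) Slow convergence does not imply slow detection. The certificate test is scale invariant, so a very short displacement can pass it.
(2) A candidate can pass the test by coincidence during the initial transient, so an asymptotic description of the iterates is not enough.
(3) The practical scheme changes its metric at restarts, which might remove a slow phase.

We make the following contributions.
\begin{enumerate}
\item We study LPs whose bounds cross the boundary of feasibility nondegenerately, by a margin $\rho$ (Assumption~\ref{ass}). These include barely infeasible branch-and-bound nodes. With fixed step sizes and restart frequency, direct PDHG certifies infeasibility in $O(\log\frac1{\rho\varepsilon})$ iterations from every starting point (Theorem~\ref{thm:direct}).

\item In the same setting, H-PDLP has a long phase in which both of its candidates are rejected (Theorem~\ref{thm:main}). This phase extends to iteration $K/\rho-O(\log\frac1\rho)$. We assume that the objective is nonzero on the basic variables, and that the limit of the run at $\rho=0$ has $\tau>0$ and is not orthogonal to the certificate. Two further conditions exclude early coincidences for most $\rho$ and give an $\Omega(1/\rho)$ lower bound. For each such LP and each nonresonant restart frequency, all the conditions hold at almost every starting point in a nonempty open set (Proposition~\ref{prop:open}).

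\item We construct an LP with a constant margin on which the practical scheme, in exact arithmetic and without presolve, needs more than $1/(4\varepsilon)$ iterations (Theorem~\ref{thm:practical}). At the default tolerances of~\cite{LT}, this is $2.5\times10^8$ iterations, against at most $219$ for plain PDHG.
\end{enumerate}

These results limit the guarantees that H-PDLP can have. They do not concern its typical performance on benchmarks.

\subsection{Related literature}

\paragraph{Certificates from diverging iterates.}
Differences of iterates yield certificates for ADMM~\cite{BGSB} and for PDHG~\cite{ADLL}. For a fixed LP, they eventually converge linearly under nondegeneracy~\cite{ADLL}, and restarted Halpern PDHG removes that assumption~\cite{LY}. Theorem~\ref{thm:direct} also controls the time before the linear phase, uniformly as the margin vanishes. Its proof uses the comparison with an exactly drifting orbit from~\cite{ADLL}.

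\paragraph{Certificates from homogeneous embeddings.}
The embedding of~\cite{YTM} was combined with operator splitting in~\cite{SCS,OD} and with PDHG in~\cite{LT}. The rate in~\cite{LT} is expressed through a sharpness constant and measures the distance to the solution set. We know of no earlier lower bound showing that an embedding delays detection relative to the corresponding direct method.

\paragraph{Lower bounds and slow regions.}
Worst-case lower bounds are known for sharp primal-dual problems~\cite{AHLL} and for approximating displacement vectors~\cite{PR}. The work closest to ours is that of Kang and Yang~\cite{KY}. They show that when a small perturbation collapses a fixed-point set, the lost fixed points leave behind a region of slow convergence. The same principle explains why H-PDLP converges slowly on our instances. It does not decide when a certificate appears, since direct PDHG moves equally slowly there and yet certifies quickly. For that question we need the direction of the slow motion.

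\section{Preliminaries}

This section fixes the certificate test (Section~\ref{sec:test}) and recalls the two operators and the iteration applied to them (Section~\ref{sec:ops}).

\subsection{Linear programs and the certificate test}\label{sec:test}

We consider
\[
\min\ c^\top x\quad\text{subject to}\quad Ax\in\mathcal S:=[\ell_c,u_c],\qquad x\in\mathcal X:=[\ell_v,u_v],
\]
where bounds may be infinite. Let $p(y;\ell,u):=u^\top y^+-\ell^\top y^-$ be the support function of a box. Let $\mathcal Y$ and $\mathcal R$ be the cones on which $p(-y;\ell_c,u_c)$ and $p(-r;\ell_v,u_v)$ are finite, and set
\[
D(y,r):=-p(-y;\ell_c,u_c)-p(-r;\ell_v,u_v).
\]
Following~\cite[Section 7.2]{LT}, a vector $g$ is \emph{accepted} if $d:=\Pi_{\mathcal Y}(g)$ and $r:=\Pi_{\mathcal R}(-A^\top d)$ satisfy
\begin{equation}\label{eq:test}
D(d,r)>0,\qquad \|A^\top d+r\|_\infty\le\varepsilon D(d,r).
\end{equation}
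Here $\Pi$ denotes Euclidean projection. We write $\|\cdot\|$ for the Euclidean norm and $\langle z,z'\rangle_P:=z^\top Pz'$.

\subsection{The two operators and the restarted Halpern iteration}\label{sec:ops}

Fix step sizes $\mu,\eta,\sigma>0$ with $\mu\sigma<1$ and $\eta\sigma\|A\|^2<1$. The direct PDHG operator maps $(x,y)$ to
\begin{equation}\label{eq:direct}
x'=\Pi_{\mathcal X}\bigl(x-\eta(c-A^\top y)\bigr),\qquad
y'=\sigma\bigl(\Pi_{\mathcal S}(s)-s\bigr),\qquad s:=A(2x'-x)-y/\sigma.
\end{equation}

H-PDLP works with $z=(\tau,x,\alpha,y)$. Let $\mathcal K_v$ and $\mathcal K_c$ be the closed cones generated by $\{1\}\times\mathcal X$ and $\{1\}\times\mathcal S$. Then $\mathcal K_c^*=\{(\alpha,y):\alpha\ge p(-y;\ell_c,u_c)\}$, and similarly for $\mathcal K_v^*$. Put $\mathcal K:=\mathcal K_v\times\mathcal K_c^*$ and
\[
Q:=\begin{bmatrix}0&-c^\top&-1&0\\ c&0&0&-A^\top\\ 1&0&0&0\\0&A&0&0\end{bmatrix},\qquad
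P:=\begin{bmatrix}\mu^{-1}&0&-1&0\\0&\eta^{-1}\Id&0&-A^\top\\-1&0&\sigma^{-1}&0\\0&-A&0&\sigma^{-1}\Id\end{bmatrix}.
\]
The H-PDLP operator maps $z$ to the unique point $u$ with
\begin{equation}\label{eq:T}
u\in\mathcal K,\qquad w:=Qu+P(u-z)\in\mathcal K^*,\qquad u^\top w=0.
\end{equation}

Each operator $T$ is firmly nonexpansive in a norm that depends only on $A$ and the step sizes. For H-PDLP this is the $P$-norm~\cite[Sections 2.3 and 4.1]{LT}. Both operators are piecewise affine. Hence, if $\Fix T\ne\emptyset$, then on every bounded set there is a $\gamma>0$ with $\gamma\dist(z,\Fix T)\le\|z-Tz\|$~\cite{Rob}.

A \emph{run} of $T$ consists of cycles $n=0,1,\dots$ of the form
\begin{equation}\label{eq:halpern}
z^{n,t+1}=\tfrac{t+1}{t+2}\,(2T-\Id)z^{n,t}+\tfrac1{t+2}\,z^{n,0},\qquad z^{n+1,0}=Tz^{n,t_n}.
\end{equation}
An \emph{iteration} is one evaluation of $T$. If iteration $k$ computes the \emph{PDHG point} $Tz^{n,t}$, with $y$-component $\bar y^k$, then its two \emph{candidates} are $\bar y^k$ and the displacement $\bar y^k-y^{n,0}$. These are the two vectors that H-PDLP tests for primal infeasibility. Until Section~\ref{sec:practical}, all cycles have a fixed length $N=t_n+1\ge1$.

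We use the following standard facts, in which distances are measured in the norm of $T$.

\begin{lem}\label{lem:basic}
Let $T$ be one of the two operators.
\begin{enumerate}
\item[(i)] Suppose that $T'$ differs from $T$ by at most $\delta$ along a run of $T'$. After $k$ iterations, the distance between this run and a run of $T$ is at most their initial distance plus $2k\delta$.
\item[(ii)] If $\Fix T\neq\emptyset$, every run converges to a fixed point, and the points of cycle $n$ are within $O(q^n)$ of it for some $q<1$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (i) follows by induction, since $T$ and $2T-\Id$ are nonexpansive. For (ii), let $d_n:=\dist(z^{n,0},\Fix T)$. By (i), all later points are within $d_n$ of the fixed point nearest to $z^{n,0}$. Firm nonexpansiveness and the error bound at $z^{n,t_n}$ give $d_{n+1}^2\le(1-\gamma^2)d_n^2$.
\end{proof}

If $T$ is linear, then $z^{n,t}$ is the average of $(2T-\Id)^lz^{n,0}$ over $0\le l\le t$; compare~\cite[Proposition 1]{LY}. Suppose that $T$ acts on a plane, identified with $\mathbb C$, as multiplication by $e^{i\theta}\cos\theta$. Then $2T-\Id$ is multiplication by $e^{2i\theta}$. With $j=t+1$, this gives
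\begin{equation}\label{eq:g}
z^{n,t}=e^{it\theta}\frac{\sin j\theta}{j\sin\theta}\,z^{n,0},\qquad
Tz^{n,t}=g_j(\theta)z^{n,0},\qquad g_j(\theta):=e^{ij\theta}\frac{\sin j\theta}{j\tan\theta}.
\end{equation}

\section{The Embedding Near the Boundary of Feasibility}

We first describe the LPs under study and the vectors that certify their infeasibility (Section~\ref{sec:cross}). We then find a plane on which the linearized H-PDLP operator rotates slowly (Section~\ref{sec:plane}), and determine where the linearization is exact (Section~\ref{sec:region}).

\subsection{Nondegenerate crossings}\label{sec:cross}

Fix $A$ and $c$. Let $\mathrm{LP}(\rho)$ be a family whose finite bounds are affine in $\rho$, and in which bounds that coincide at $\rho=0$ coincide for all $\rho$. Let $\bar x$ be feasible for $\mathrm{LP}(0)$. Let $I$ be the set of rows active at $\bar x$, and let $J$ be the set of \emph{basic} variables, meaning those strictly between their bounds. Write $b(\rho)\in\R^I$ and $\hat x(\rho)\in\R^{J^c}$ for the values at $\rho$ of the bounds that are active at $\bar x$.

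An active bound is an \emph{inequality} if the opposite bound differs from it. Its multiplier has the \emph{correct sign} if it is nonnegative at a lower bound, or nonpositive at an upper bound.

\begin{ass}\label{ass}
We have $|I|=|J|+1$, and $A_{IJ}$ has full column rank. There is a vector $v$, supported on $I$, such that $r^v:=-A^\top v$ vanishes on $J$ and
\[
b(\rho)^\top v_I+\hat x(\rho)^\top r^v_{J^c}=\rho .
\]
On every active inequality, the entry of $(v,r^v)$ is nonzero and has the correct sign.
\end{ass}

Thus $D_\rho(v,r^v)=\rho$, and $\mathrm{LP}(\rho)$ is infeasible for small $\rho>0$. The only feasible point of $\mathrm{LP}(0)$ is $\bar x$. Indeed, at a feasible $x$, all terms of the identity $v^\top A(x-\bar x)+(r^v)^\top(x-\bar x)=0$ are nonnegative, so every bound active at $\bar x$ is active at $x$.

Assumption~\ref{ass} arises from branching. Suppose that minimizing $x_j$ over a parent polyhedron gives a primal and dual nondegenerate vertex $\bar x$ at which $x_j$ is basic. Then the children with $x_j\le\bar x_j-\rho$ satisfy the assumption, with $v$ the optimal multiplier of that minimization.

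Assumption~\ref{ass} is in force through Section~\ref{sec:counts}. We take $\rho$ sufficiently small and $0<\varepsilon\le1/(2+2\|\bar x\|_1)$. Constants may depend on the family, the step sizes, $N$ and the starting point, but not on $\rho$ or $\varepsilon$.

For $(y,r)\in\mathcal Y\times\mathcal R$, define
\[
G(y,r):=\bar x^\top(A^\top y+r)-D_0(y,r).
\]
This is a sum of absolute values of multipliers, each multiplied by the slack at $\bar x$ of the bound selected by its sign. In particular $G\ge0$, and $\|y_{I^c}\|+\|r_J\|=O(G(y,r))$.

\begin{lem}\label{lem:accept}
If $g$ is accepted for $\mathrm{LP}(\rho)$, then $g_I=sv_I+O(\rho|s|)$ for some $s\ne0$. In particular, $\|A_{IJ}^\top g_I\|=O(\rho\|g_I\|)$.
\end{lem}

\begin{proof}
Let $(d,r)$ be as in \eqref{eq:test}, so that $d\neq0$ and $\|r\|=O(\|d\|)$. At $(d,r)$,
\[
D_\rho\le D_0+O(\rho\|d\|)\le-G+\varepsilon\|\bar x\|_1D_\rho+O(\rho\|d\|).
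\]
Hence $D_\rho$ and $G$ are $O(\rho\|d\|)$. The same bound follows for $d_{I^c}$, $r_J$ and $A^\top d+r$, and therefore for $A_{IJ}^\top d_I$. Since $v_I$ spans the kernel of $A_{IJ}^\top$, we obtain $d=sv+O(\rho|s|)$ with $s\ne0$.

On an inequality row in $I$ we then have $d_i\ne0$, so the projection did not change $g_i$. On an equality row there is no sign constraint. Thus $g_I=d_I$.
\end{proof}

\subsection{The slow plane}\label{sec:plane}

Let $T_\rho$ be the H-PDLP operator of $\mathrm{LP}(\rho)$. Treating the active bounds as equalities and ignoring the others replaces $\mathcal K$ by the subspace
\[
F_\rho:=\{z:\ x_{J^c}=\tau\hat x(\rho),\ y_{I^c}=0,\ \alpha=-b(\rho)^\top y_I\}.
\]
Let $L_\rho$ be the linear operator defined by \eqref{eq:T} with $F_\rho$ in place of $\mathcal K$. If $\Pi_\rho$ is the $P$-orthogonal projector onto $F_\rho$, then
\[
L_\rho=(\Id+S_\rho)^{-1}\Pi_\rho,\qquad S_\rho:=\Pi_\rho P^{-1}Q\,\Pi_\rho .
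\]
In the $P$-inner product, $S_\rho$ is skew-adjoint and $L_\rho$ is normal. Both are smooth in $\rho$.

For $z\in F_\rho$, write $\operatorname{res}(z):=(Ax)_I-\tau b$, where $b=b(\rho)$. For every $z'=(0,0,\alpha',y')\in F_\rho$, direct expansion gives
\begin{equation}\label{eq:pair}
z'^\top Qz=y_I'^\top\operatorname{res}(z),\qquad
\langle z,z'\rangle_P=\sigma^{-1}y_I'^\top(\Id+bb^\top)y_I-y_I'^\top\operatorname{res}(z).
\end{equation}
Assumption~\ref{ass} gives $v_I^\top\operatorname{res}(z)=-\rho\tau$. For the certificate $z_v(\rho):=(0,0,-b^\top v_I,v)$, we therefore have
\begin{equation}\label{eq:zv}
\langle S_\rho z,z_v(\rho)\rangle_P=-\rho\tau,\qquad
\langle z,z_v(\rho)\rangle_P=\sigma^{-1}v_I^\top(\Id+bb^\top)y_I+\rho\tau .
\end{equation}

The fixed points of $L_0$ are the $z\in F_0$ with $Qz\perp F_0$. Testing against the coordinates $y_I$ and $x_J$ gives
\begin{equation}\label{eq:E}
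x=\tau\bar x,\qquad A_{IJ}^\top y_I=\tau c_J,
\end{equation}
and the condition for the coordinate $\tau$ follows from these two. The fixed points thus form a plane $E_0$. Take a $P$-orthonormal basis $e_1,e_2$ of $E_0$ with $e_2=z_v(0)/\|z_v(0)\|_P$ and $\tau_1:=\tau(e_1)>0$. Identify $e_1,e_2$ with $1,i\in\mathbb C$, so that $\tau(z)=\tau_1\re z$ on $E_0$, and define
\[
\beta:=\tau_1/\|z_v(0)\|_P .
\]

\begin{lem}\label{lem:plane}
The operator $L_\rho$ has an invariant plane $E_\rho\subseteq F_\rho$ with a $P$-orthonormal basis $e_1(\rho),e_2(\rho)$ that extends $e_1,e_2$ smoothly. In this basis, $L_\rho$ is multiplication by $e^{i\vartheta}\cos\vartheta$, where $\vartheta$ is smooth in $\rho$ and
\[
\vartheta=\beta\rho+O(\rho^2).
\]
On the $P$-orthogonal complement of $E_\rho$, the norm of $L_\rho$ is at most a constant $q<1$.
\end{lem}

\begin{proof}
The eigenvalues of $L_0$ are $0$ and numbers $1/(1+is)$ with $s$ real. The eigenvalue $1$ is double, and all others have modulus less than one. The spectral projector of the two eigenvalues near $1$ is therefore smooth in $\rho$~\cite{Kato}, and it is $P$-orthogonal by normality. This gives the plane, the basis and $q$.

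On $E_\rho$, the skew-adjoint map $S_\rho$ is multiplication by $-i\tan\vartheta$ for some small $\vartheta$, and $(1-i\tan\vartheta)^{-1}=e^{i\vartheta}\cos\vartheta$. Taking $z=e_1(\rho)$ in \eqref{eq:zv} yields
\[
\tan\vartheta\,\langle e_2(\rho),z_v(\rho)\rangle_P=\rho\,\tau(e_1(\rho)).\qedhere
\]
\end{proof}

\subsection{Where the linearization is exact}\label{sec:region}

Call a fixed point of $T_0$ \emph{strictly complementary} if its multipliers $(y,c\tau-A^\top y)$ are nonzero on all active inequalities.

\begin{lem}\label{lem:region}
Every fixed point $z^\infty$ of $T_0$ with $\tau>0$ lies in $E_0$, so that $z^\infty=Re^{i\varphi}$ with $R>0$ and $|\varphi|<\pi/2$. There is a $c_0>0$ such that $T_\rho z=L_\rho z$ whenever, for some $\psi\in[\varphi,\pi/2]$,
\[
\|z-Re^{i\psi}\|_P+\rho\le c_0\min\{\psi-\varphi,\ \pi/2-\psi\},
\]
where $Re^{i\psi}$ is taken in $E_0$. If $z^\infty$ is strictly complementary, then $T_\rho=L_\rho$ on a ball about $z^\infty$ that does not depend on $\rho$.
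\end{lem}

\begin{proof}
A fixed point satisfies $z\in\mathcal K$ and $Qz\in\mathcal K^*$. Thus $x/\tau$ is feasible and equals $\bar x$. With $r=c\tau-A^\top y$, we also have
\[
p(-y;\ell_c,u_c)\le\alpha\le-c^\top x-p(-r;\ell_v,u_v).
\]
The outer inequality says that $G(y,r)\le0$. Hence $y_{I^c}=0$, $r_J=0$, all signs are correct, and $\alpha=-b(0)^\top y_I$. By \eqref{eq:E}, the point lies in $E_0$.

Now let $z$ be arbitrary, and put $u=L_\rho z=(\tau,x,\alpha,y)$ and $w=Qu+P(u-z)$. Since $w\perp F_\rho$,
\[
w_{x,J}=0,\qquad w_\tau=-\hat x(\rho)^\top w_{x,J^c},\qquad w_{y,I}=w_\alpha b(\rho).
\]
Consequently \eqref{eq:T} holds, and $T_\rho z=u$, under the following two groups of conditions.
\begin{enumerate}
\item[(A)] We have $\tau\geq 0$ and $w_\alpha\ge0$. The vector $x_J$ satisfies its finite bounds scaled by $\tau$, and $w_{y,I^c}$ satisfies its finite bounds scaled by $w_\alpha$.
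\item[(B)] The pair $(y,w_x)$ has the correct sign on every active inequality.
\end{enumerate}
These are finitely many linear inequalities in $z$, with coefficients smooth in $\rho$.

For $\rho=0$ and $z\in E_0$, we have $u=z$ and $w=Qz$. Each slack in (A) is then a positive multiple of $\tau$. Each slack in (B) is nonnegative at $z^\infty$ and positive at $e_2$. Because
\[
e^{i\psi}\cos\varphi=e^{i\varphi}\cos\psi+i\sin(\psi-\varphi),
\]
all slacks at $Re^{i\psi}$ are at least a positive constant times $\min\{\psi-\varphi,\pi/2-\psi\}$. This proves the second claim. Under strict complementarity, all slacks are positive at $z^\infty$, which proves the third.
\end{proof}

We also need that $T_\rho z$ is Lipschitz in $\rho$, uniformly for bounded $z$. By~\cite[Section 4.2]{LT}, each half of the update solves a scalar problem $s\ge0$, $f(s)\ge0$, $sf(s)=0$, and then clips coordinates to $s$ times their bounds. The function $f$ has slope at least $\min\{1,1/\mu\}$ and is locally Lipschitz in $s$, the input and the finite bounds. Its solution is therefore locally Lipschitz in these data.

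Runs of $T_\rho$ are bounded, because $T_\rho0=0$. If the starting point is Lipschitz in $\rho$, Lemma~\ref{lem:basic}(i) shows that corresponding points at iteration $k\geq1$ satisfy
\begin{equation}\label{eq:lip}
\|z(\rho)-z(\rho')\|_P=O(k|\rho-\rho'|).
\end{equation}

\section{Iteration Counts for Infeasibility Detection}\label{sec:counts}

We now prove the upper bound for direct PDHG (Section~\ref{sec:upper}) and the lower bound for H-PDLP (Section~\ref{sec:lower}), and then examine the hypotheses of the latter (Section~\ref{sec:hyp}). We ignore the optimality test, which on an infeasible LP can only stop a run with the wrong status. Throughout, $\Lambda:=\log(1/\rho)$, and the run at $\rho=0$ is called the \emph{boundary run}.

\subsection{Direct PDHG}\label{sec:upper}

\begin{thm}\label{thm:direct}
Under Assumption~\ref{ass}, fix the step sizes, the cycle length and a starting point. For all small $\rho>0$, direct PDHG produces an accepted displacement within $O(\log\frac1{\rho\varepsilon})$ iterations.
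\end{thm}

\begin{proof}
By Lemma~\ref{lem:basic}(ii), the boundary run converges linearly to an optimal pair $(\bar x,y^\infty)$. The operator \eqref{eq:direct} changes by $O(\rho)$ with the bounds. After $O(\Lambda)$ cycles, the run on $\mathrm{LP}(\rho)$ is therefore within $O(\rho\Lambda)$ of this pair. We count iterations from that moment.

Define $x(\rho)$ by setting $x_{J^c}=\hat x(\rho)$ and choosing $x_J$ to minimize $\|b(\rho)-(Ax)_I\|$. Then $x(\rho)=\bar x+O(\rho)$, and the residual $b(\rho)-(Ax(\rho))_I$ equals $\rho v_I/\|v\|^2$. Put $\delta:=\sigma\rho v/\|v\|^2$. By complementary slackness and the signs of $(v,r^v)$, the operator maps
\[
(x(\rho),\,y^\infty+k\delta)\ \longmapsto\ (x(\rho),\,y^\infty+(k+1)\delta)\qquad\text{for every }k\ge0.
\]
Substitution in \eqref{eq:halpern} shows that these points form a run. The actual run stays within $O(\rho\Lambda)$ of it.

At the $k$th reference point, the arguments of the two projections in \eqref{eq:direct} lie beyond each active inequality by $\Omega(k\rho)$. In the coordinates $J$ and $I^c$, they lie inside the bounds by $\Omega(1)$. After $O(\Lambda)$ iterations, the two runs therefore clip the same coordinates forever. From the next restart on, their difference is supported on $(x_J,y_I)$ and follows \eqref{eq:halpern} for the linear map
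\[
x'=x+\eta A_{IJ}^\top y,\qquad y'=y-\sigma A_{IJ}(2x'-x).
\]
This map fixes $(0,v_I)$ and preserves the subspace $v_I^\top y=0$. On that subspace it is firmly nonexpansive and has no nonzero fixed point, so its norm is some $q<1$.

After $m$ further cycles, the displacement over a cycle is thus $N\delta+O(q^m)$. The pair $(d,r)$ in \eqref{eq:test} then satisfies
\[
\|A^\top d+r\|_\infty=O(q^m),\qquad D_\rho(d,r)=N\sigma\rho^2/\|v\|^2+O(q^m).
\]
The test is passed once $q^m$ is below a small multiple of $\varepsilon\rho^2$.
\end{proof}

\subsection{H-PDLP}\label{sec:lower}

Direct PDHG drifts along a line parallel to the certificate. In the embedding, Lemma~\ref{lem:plane} replaces this line by a circle. The tangent to the circle is parallel to the certificate only at angle $0$, and the radius is parallel to it only at angle $\pm\pi/2$.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass} hold with $c_J\ne0$. Run H-PDLP with fixed step sizes and cycle length, from a starting point that is constant or Lipschitz in $\rho$. Suppose that the limit $z^\infty=Re^{i\varphi}$ of the boundary run has $\tau>0$ and $\varphi\ne0$. Define
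\[
K:=\begin{cases}(\pi/2-\varphi)/\beta,&\varphi>0,\\ |\varphi|/\beta,&\varphi<0.\end{cases}
\]
Then there is a constant $C$ such that the following hold for small $\rho>0$.
\begin{enumerate}
\item[(a)] No candidate is accepted at any iteration $k$ with $C\Lambda\le k\le K/\rho-C\Lambda$.
\item[(b)] Suppose also that $z^\infty$ is strictly complementary. Then there are a constant $k_1$ and a set $\mathcal B$, whose measure in $(0,h)$ is $O(h^2\log\frac1h)$, such that for $\rho\notin\mathcal B$ no candidate is accepted when $k_1\le k\le K/\rho-C\Lambda$.
\item[(c)] If, in addition, no candidate $g$ of the boundary run has $g_I\in\R v_I$, then (b) holds with $k_1=1$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) By Lemma~\ref{lem:basic}(ii) and \eqref{eq:lip}, there is a restart, after $k_0=O(\Lambda)$ iterations, at which the run is within $O(\rho\Lambda)$ of $z^\infty$. At that moment, start a reference run of $L_\rho$ from the point $Re^{i(\varphi+C_1\rho)}$ of $E_\rho$. Put
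\[
\psi_k:=\varphi+C_1\rho+(k-k_0)\beta\rho .
\]
By \eqref{eq:g} and Lemma~\ref{lem:plane}, each iteration adds $\beta\rho+O(\rho^2)$ to the angle of the reference run and changes its modulus by $O(\rho^2)$. As long as $\psi_k\le\pi/2$, it is therefore within $C_2\rho$ of the point $Re^{i\psi_k}$ of $E_0$, where $C_2$ does not depend on $C_1$.

Choose $C_1\ge(C_2+1)/c_0$. By Lemma~\ref{lem:region}, the reference run is then a run of $T_\rho$ as long as $\psi_k\le\pi/2-C_1\rho$. During this time, Lemma~\ref{lem:basic}(i) shows that the points of the actual run satisfy
\begin{equation}\label{eq:track}
z=Re^{i\varphi_k}+O(\rho\Lambda),\qquad \varphi_k:=\varphi+k\beta\rho .
\end{equation}

Now apply Lemma~\ref{lem:region} to the actual run. For a large $C_3$, it follows $L_\rho$ whenever
\[
C_3\Lambda\le k\le\frac{\pi/2-\varphi}{\beta\rho}-C_3\Lambda .
\]
In this range, each cycle contracts the component orthogonal to $E_\rho$ by the factor $q$. After $O(\Lambda)$ more cycles, that component is $O(\rho^2)$. The displacement at the $j$th iteration of a cycle is then
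\[
\Delta z=ij\beta\rho\,Re^{i\varphi_k}+O(\rho^2\Lambda).
\]
Together with \eqref{eq:E} and \eqref{eq:track}, this gives
\[
A_{IJ}^\top\bar y^k_I=R\tau_1\cos(\varphi_k)\,c_J+O(\rho\Lambda),\qquad
A_{IJ}^\top\Delta y_I=-j\beta\rho R\tau_1\sin(\varphi_k)\,c_J+O(\rho^2\Lambda).
\]
We have $\bar y^k=O(1)$ and $\Delta y=O(\rho)$. By Lemma~\ref{lem:accept}, acceptance therefore requires $\cos\varphi_k=O(\rho\Lambda)$ or $\sin\varphi_k=O(\rho\Lambda)$. For large $C$, neither holds in the stated range.

(b) It remains to treat $k<C\Lambda$. Choose $n_1$ such that, from cycle $n_1$ on, the boundary run stays within half the radius of the ball in Lemma~\ref{lem:region}. Let $h$ be small, and consider $\rho\in[h/2,h]$ and $k\le C\log(2/h)$. By \eqref{eq:lip}, these runs follow $L_\rho$ from cycle $n_1$ on. Write $k=(n_1+m)N+j$ with $1\le j\le N$.

If $m$ exceeds a constant, then $A_{IJ}^\top\bar y_I^k$ is close to $\tau^\infty c_J\neq0$, so $\bar y^k$ is rejected. For the displacement, define
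\[
f_k(\rho):=c_J^\top A_{IJ}^\top\Delta y_I .
\]

We first show that acceptance forces $f_k(\rho)=O(\rho^2)$. Let $m\ge1$. The displacement is obtained by applying to $z^{n,0}\in F_\rho$ a polynomial in $L_\rho$ that vanishes at $1$. Hence
\[
\Delta z=(L_\rho-\Id)z'=-S_\rho L_\rho z'
\]
for some bounded $z'\in F_\rho$. The two identities in \eqref{eq:zv} give $v_I^\top(\Id+bb^\top)\Delta y_I=O(\rho)$. If $\Delta y$ is accepted, the scalar $s$ in Lemma~\ref{lem:accept} is thus $O(\rho)$, and $f_k(\rho)=O(\rho^2)$.

We next show that $f_k$ has a slope bounded away from zero. The point $z^{n_1,0}(\rho)$ is Lipschitz in $\rho$. Its component orthogonal to $E_\rho$ is acted on by the $m$th power of a smooth matrix of norm at most $q$. The contribution of that component to $f_k$ therefore has Lipschitz constant $O(mq^m)$.

Its component in $E_\rho$ has a Lipschitz coordinate $\zeta(\rho)\in\mathbb C$. We have $\zeta(0)=Re^{i\varphi}$, because $L_0$ preserves the component in $E_0$. This component contributes
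\[
\re\bigl[a(\rho)\,(g_j(\vartheta)-1)\,g_N(\vartheta)^m\,\zeta(\rho)\bigr],
\]
where $a$ is smooth and $a(0)=\tau_1\|c_J\|^2$ by \eqref{eq:E}. Since $g_j(0)=1$ and $g_j'(0)=ij$, for almost every $\rho$ we obtain
\[
f_k'(\rho)=-j\beta R\tau_1\|c_J\|^2\sin\varphi+O(m\rho)+O(mq^m).
\]
If $m$ exceeds a constant and $h$ is small, the first term dominates.

The set of $\rho\in[h/2,h]$ at which iteration $k$ accepts is consequently contained in an interval of length $O(h^2)$. Let $\mathcal B$ be the union of these intervals over the $O(\log\frac1h)$ values of $k$ and over all small dyadic $h$. Summing their lengths proves (b).

(c) At $\rho=0$, each of the finitely many candidates with $k<k_1$ has $A_{IJ}^\top g_I\ne0$. By \eqref{eq:lip} and Lemma~\ref{lem:accept}, all of them are rejected for small $\rho$.
\end{proof}

\subsection{The conditions on the boundary run}\label{sec:hyp}

Consider first the initialization analyzed in~\cite[Section 4.3]{LT},
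\[
z^{0,0}=P^{-1}(1+c^\top x^\circ,\,-c,\,0,\,s^\circ-Ax^\circ),\qquad x^\circ\in\mathcal X,\quad s^\circ\in\mathcal S .
\]
It is shown there that $\langle z^{n,t},z^\star\rangle_P\ge\langle z^{0,0},z^\star\rangle_P$ for every fixed point $z^\star$. At $\rho=0$, this gives
\[
\langle z^\infty,z_v(0)\rangle_P\ \ge\ v^\top(s^\circ-A\bar x)+(r^v)^\top(x^\circ-\bar x).
\]
The right-hand side is positive as soon as one active inequality is slack at $(x^\circ,s^\circ)$. In that case, and with $c_J\neq0$, there are only two possibilities. Either the limit on the feasible problem $\mathrm{LP}(0)$ has $\tau=0$ and yields no solution, or Theorem~\ref{thm:main}(a) applies with $\varphi>0$.

The full lower bound in part (c) is also attained on every family with $c_J\neq0$.

\begin{prop}\label{prop:open}
Let Assumption~\ref{ass} hold with $c_J\ne0$, and fix the step sizes. There are an integer $N_*\ge3$ and a nonempty open set of starting points with the following property. If $N$ is not a multiple of $N_*$, then almost every point of this set satisfies all hypotheses of Theorem~\ref{thm:main}(c).
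\end{prop}

\begin{proof}
Take $\psi$ slightly below $\pi/2$. All slacks in (A) and (B) are positive at $e^{i\psi}\in E_0$, so this point is a strictly complementary fixed point. A boundary run that starts in a small ball about it stays in the ball and follows $L_0$. Its limit is strictly complementary, with $\tau>0$ and $\varphi>0$.

For each candidate $g$, the vector $A_{IJ}^\top g_I$ is then a linear function of the starting point. It suffices to show that none of these countably many functions is zero. For $g=\bar y^k$, this follows by restricting to $E_0$ and using \eqref{eq:E}.

For the displacements, note that $\dim F_0=2|J|+2>2$. Hence $S_0$ has an invariant plane $V\subset F_0$, orthogonal to $E_0$, on which $L_0$ is $e^{i\theta}\cos\theta$ with $0<\theta<\pi/2$. Let $N_*$ be the least positive integer with $N_*\theta\in\pi\mathbb Z$. If there is none, no cycle length needs to be excluded. Each displacement acts on $V$ as multiplication by $(g_j(\theta)-1)g_N(\theta)^n\ne0$.

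It remains to show that $A_{IJ}^\top y_I$ does not vanish on all of $V$. If it did, then $y\in\R v$ on $V$, and orthogonality to $z_v(0)$ would give $y=0$ by \eqref{eq:zv}. For $z\in V$, the identity $\langle S_0z,z'\rangle_P=z'^\top Qz$ and \eqref{eq:pair} would then give $\operatorname{res}((\Id+S_0)z)=0$. Since $\Id+S_0$ maps $V$ onto itself, $x=\tau\bar x$ on $V$. This contradicts $\dim V=2$.
\end{proof}

\section{A Lower Bound with the Practical Enhancements}\label{sec:practical}

Theorem~\ref{thm:main} uses a small margin, a nonzero objective and fixed step sizes. We now give one construction that needs none of these. We state the result (Section~\ref{sec:inst}), reduce the iteration to two modes (Section~\ref{sec:modes}), and follow it through the restarts (Section~\ref{sec:proof}).

\subsection{The scheme and the instance}\label{sec:inst}

The practical scheme of~\cite[Section 5]{LT} first rescales the LP. With $\tilde A$ the scaled matrix, it sets $\nu=0.998$, $\lambda=\nu/\|\tilde A\|$, and
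\[
\mu=\frac{\nu}{\omega\lambda},\qquad\eta=\frac\lambda\omega,\qquad\sigma=\omega\lambda .
\]
It starts from $z^{0,0}=(1,0,1,0)$ with primal weight $\omega_0=1$. Restart conditions are checked every $200$ inner iterations. Its rule for long inner loops fires at the first check, so $t_0=200$. A restart point may be multiplied by a positive scalar.

The weight is updated from the displacement $\Delta z$ over cycle $n$ by
\begin{equation}\label{eq:pid}
\epsilon_n=\frac12\log\frac{\|\Delta y\|^2+\Delta\alpha^2}{\omega_n^2\bigl(\|\Delta x\|^2+\lambda^2\Delta\tau^2/\nu\bigr)},\qquad
\iota_n=0.3\,\iota_{n-1}+\epsilon_n,\qquad
\omega_{n+1}=\omega_ne^{0.97\epsilon_n+0.05\iota_n},
\end{equation}
with $\iota_{-1}=0$. A gating rule may instead set $\omega_{n+1}=\omega_n$ and $\iota_n=0$. We take the operator and $\|\tilde A\|$ to be evaluated exactly, and use no presolve.

For $M\ge10^4$ and $f\in[0,1/2]$, consider the LP with $c=0$ and
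\begin{equation}\label{eq:ex}
\begin{bmatrix}1&-1&-1&-1\\1&-1&-1&1\end{bmatrix}x=0,\qquad
x_1\text{ free},\qquad (x_2,x_3,x_4)=\bigl((1-f)M,\ fM,\ 1\bigr),
\end{equation}
where the last three variables are fixed by their bounds. The rows require $x_1=M+1$ and $x_1=M-1$.

\begin{thm}\label{thm:practical}
For every $M\ge10^4$ there is an $f$ for which the following hold. Let the optimality tolerance be at most $1$, and let all certificate tolerances be at most $1/(4M)$.
\begin{enumerate}
\item[(a)] On \eqref{eq:ex}, the scheme above passes no termination test in its first $M$ iterations. This is true for every choice of the gating decisions, the positive rescalings, and the restart times after the first.
\item[(b)] On the same scaled LP, direct PDHG with $N=1$ and $\eta=\sigma=\lambda$, started at zero, reaches certificate tolerance $\varepsilon$ within $3+\lceil5\log(2M/\varepsilon)\rceil$ iterations.
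\end{enumerate}
\end{thm}

The default certificate tolerances in~\cite{LT} are $10^{-9}$ for the current point and $10^{-10}$ for the displacement. Taking $M=2.5\times10^8$ gives the figures in the introduction.

\subsection{Reduction to two modes}\label{sec:modes}

\paragraph{The tests.}
Every $x\in\mathcal X$ has $\|Ax\|\ge\sqrt2$, and the constraint bounds are zero. The relative primal residual is thus at least $\sqrt2$, and the optimality test fails. The test for dual infeasibility fails because $c=0$.

Put $Y=(Y_+,Y_-):=(y_1+y_2,\,y_1-y_2)/\sqrt2$. The test \eqref{eq:test} reads
\begin{equation}\label{eq:extest}
MY_++Y_->0,\qquad |Y_+|\le\varepsilon(MY_++Y_-).
\end{equation}
Since $\varepsilon M\le1/4$, an accepted vector must satisfy
\begin{equation}\label{eq:nec}
Y\ne0,\qquad|Y_+|\le|Y_-|/(3M).
\end{equation}

\paragraph{The scaling.}
The geometric-mean and Ruiz stages leave a $\pm1$ matrix unchanged. The Pock--Chambolle stage gives $\tilde A=A/\sqrt8$, multiplies $x$ by $\sqrt2$, and scales $y$ uniformly. The final normalization is trivial, since $c$ and the constraint bounds vanish. Hence $\|\tilde A\|=\sqrt3/2$ and $\lambda=2\nu/\sqrt3>1.15$. From now on all variables are scaled, which does not affect \eqref{eq:extest}.

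\paragraph{The linear operator.}
Let $F$ be the subspace on which $\alpha=0$ and the fixed variables equal $\tau$ times their values. Let $L$ be defined by \eqref{eq:T} with $F$ in place of $\mathcal K$. Here $\mathcal K_c^*=\R_+\times\R^2$, so
\begin{equation}\label{eq:TL}
Tz=Lz\qquad\text{whenever}\qquad \alpha(z)\le\sigma\tau(z)\ \text{ and }\ \tau(Lz)\ge0 .
\end{equation}
On $F$ we use the coordinates $Y$ and $X:=(W\tau,x_1)$, where
\[
W^2:=\lambda^2/\nu+2\bigl((1-f)^2M^2+f^2M^2+1\bigr).
\]
Then $\|X\|^2=\|x\|^2+\lambda^2\tau^2/\nu$, and $L$ becomes
\[
Y'=Y-\omega BX,\qquad X'=X+\omega^{-1}B^\top(2Y'-Y),\qquad
B:=\begin{bmatrix}-a_1&a_2\\-a_1/M&0\end{bmatrix},
\]
with $a_2=\nu/\sqrt3$ and $a_1=\sqrt2a_2M/W$.

\paragraph{The choice of $f$.}
The matrix $BB^\top$ has the eigenvalue $3/4$ exactly when
\[
a_1^2=\bigl(\tfrac34-a_2^2\bigr)\Bigl(1-\frac{4a_1^2}{3M^2}\Bigr).
\]
The solution satisfies $0.4179\le a_1^2\le0.418$. As $f$ moves from $0$ to $1/2$, the value of $a_1^2$ moves from below $0.34$ to above $0.66$. We choose $f$ to attain this solution.

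Since $|\det B|=a_1a_2/M$, the singular values of $B$ are then $\sin\theta_0$ and $\sin\theta_1$, where
\[
0<\theta_0\le0.431/M,\qquad\theta_1=\pi/3 .
\]
Let $X_0,X_1$ be the unit right singular vectors, signed so that their first entries $w_0,w_1$ are positive. Let $Y_0,Y_1$ be the corresponding left singular vectors. The $(1,1)$ entry of $B^\top B$ and the second row of $BB^\top$ give
\begin{equation}\label{eq:vec}
w_1^2=1-w_0^2\in[0.55,0.56],\qquad Y_0\parallel(-\chi,1),\qquad Y_1\parallel(1,\chi),\qquad M\chi\in[0.55,0.56].
\end{equation}
By \eqref{eq:nec}, \emph{no multiple of $Y_0$ is accepted}.

This has a simple interpretation. Direct PDHG drifts along the least squares residual of the two equations, which is a certificate. The vector $X_0$ instead represents a weighted total least squares solution~\cite{GVL}. Its residual, a multiple of $Y_0$, is not orthogonal to the column of $x_1$.

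\paragraph{The modes.}
Write $X=\xi_0X_0+\xi_1X_1$ and $Y=-\omega(\zeta_0Y_0+\zeta_1Y_1)$. With $s=\sin\theta_l$, the pair $(\xi,\zeta)=(\xi_l,\zeta_l)$ obeys
\begin{equation}\label{eq:mode}
\zeta'=\zeta+s\xi,\qquad\xi'=(1-2s^2)\xi-s\zeta .
\end{equation}
If we write $(\xi,\zeta)=R(\cos(\phi+\theta_l),\,\sin\phi)$, then \eqref{eq:mode} multiplies $Re^{i\phi}$ by $e^{i\theta_l}\cos\theta_l$. Thus \eqref{eq:g} applies to each mode. A change of weight only rescales $\zeta_0$ and $\zeta_1$, and does not mix the modes.

\subsection{Proof of Theorem~\ref{thm:practical}}\label{sec:proof}

\paragraph{The first cycle.}
We compute the run of $L$ and then verify \eqref{eq:TL}. The point $Lz^{0,0}$ has $Y=0$ and $X=(h,0)$, where $h=\lambda(1/\mu-1)/W\in(0,0.18/M)$. By \eqref{eq:g}, the $k$th PDHG point, for $k\le201$, has
\begin{equation}\label{eq:first}
\xi_l=hw_l\frac{\sin2k\theta_l}{k\sin2\theta_l},\qquad
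\zeta_l=hw_l\frac{\sin k\theta_l\,\sin(k-1)\theta_l}{k\sin\theta_l\cos\theta_l}.
\end{equation}
The first fraction is at least $0.9$ for $l=0$ and at least $-1/2$ for $l=1$. By \eqref{eq:vec}, $W\tau=w_0\xi_0+w_1\xi_1$ is positive. This is the second condition in \eqref{eq:TL}.

For the first condition, let $z_F$ be the $P$-orthogonal projection of $z^{0,0}$ onto $F$. The reflection $2L-\Id$ negates $z^{0,0}-z_F$. The input of iteration $k$ is therefore
\[
u_k+\delta_k(z^{0,0}-z_F),\qquad \delta_k\in\{0,1/k\},
\]
where $u_k\in F$ has
\[
\xi_l=hw_l\frac{\sin k\theta_l\,\cos(k-1)\theta_l}{k\sin\theta_l\cos^2\theta_l}\ge0 .
\]
For $l=1$, this fraction is $4/k$, $2/k$ or $0$. Thus $\tau(u_k)\ge0$, and $\tau(z_F)=\tau(u_1)\le4h/W\le M^{-2}$. The input has $\alpha=\delta_k$ and $\tau\ge\delta_k(1-M^{-2})$. Since $\sigma>1.15$, \eqref{eq:TL} holds throughout the cycle.

The two candidates coincide in this cycle, because $y^{0,0}=0$. If $k\not\equiv2\pmod3$, then $\zeta_1=0$, and the candidate is a multiple of $Y_0$. Otherwise $\zeta_1=\sqrt3hw_1/k\ge h/M$, while $0\le\zeta_0\le h/2$. In that case,
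\[
\sqrt{1+\chi^2}\,\Bigl(|Y_+|-\frac{|Y_-|}{3M}\Bigr)\ \ge\ \zeta_1\Bigl(1-\frac\chi{3M}\Bigr)-\zeta_0\Bigl(\chi+\frac1{3M}\Bigr)\ >\ 0 .
\]
Hence \eqref{eq:nec} fails in both cases.

\paragraph{The first restart.}
Since $201$ is divisible by $3$, \eqref{eq:first} shows that the restart point has $\xi_1=\zeta_1=0$. Its angle in mode $0$ is $\phi=200\theta_0$.

In \eqref{eq:pid}, the numerator is at least $\Delta\alpha^2=1$, and the denominator is at most $h^2+4\nu/3$. Hence $\epsilon_0\ge-0.15$. With or without gating, we get $\iota_0\ge-0.15$ and $\omega_1\ge1/2$.

Changing the weight from $\omega$ to $\omega'$ multiplies the ratio
\[
\zeta_0/\xi_0=\sin\phi/\cos(\phi+\theta_0)
\]
by $\omega/\omega'$. On $[0,\pi/2-\theta_0)$, this ratio is an increasing convex function of $\phi$ that vanishes at $0$. The second cycle therefore starts with $0\le\phi\le400\theta_0$. Moreover, an increase of the weight can only move $\phi$ toward $0$.

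\paragraph{The later cycles.}
We prove by induction, for $201<k\le M$, that the run follows $L$ and stays in mode $0$, that
\[
0\le\phi\le(k+199)\theta_0
\]
at iteration $k$, and that the weight never decreases after the first restart. Positive rescalings affect none of these statements.

By \eqref{eq:g}, each iteration of $L$ adds $\theta_0$ to the angle. The bound on $\phi$ gives $\phi+\theta_0\le0.44$, so $\xi_0>0$ and $0\le\zeta_0/\xi_0\le\tan0.44<0.48$. The input and the output thus have $\alpha=0$ and $\tau>0$, and \eqref{eq:TL} holds.

By \eqref{eq:mode}, every step $Tz^{n,t}-z^{n,t}$ then satisfies
\begin{equation}\label{eq:cone}
\Delta\zeta_0>0,\qquad|\Delta\xi_0|\le\Delta\zeta_0/2 .
\end{equation}
The recursion \eqref{eq:halpern} gives
\[
z^{n,t}-z^{n,0}=\frac2{t+1}\sum_{l<t}(l+1)\,(Tz^{n,l}-z^{n,l}).
\]
The displacement over a cycle is therefore a positive combination of steps, and it also satisfies \eqref{eq:cone}. Consequently
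\[
\epsilon_n=\log\bigl(\Delta\zeta_0/|\Delta\xi_0|\bigr)\ge\log2 .
\]
Since $\iota_{n-1}\ge-0.15$, an update that is not gated has $\iota_n>0$ and increases the weight. A gated update leaves the weight unchanged. This completes the induction.

All candidates in these cycles are multiples of $Y_0$, so none is accepted. This proves (a).

\paragraph{Direct PDHG.}
The first iteration sets the fixed variables to their values. Every later iteration increases $Y_-$ by $\sqrt2a_2$. The pair $(\xi,\zeta):=(Y_+,\,x_1-\sqrt2M)$ follows \eqref{eq:mode} with $s=a_2=:\sin\theta$, where $\cos\theta<0.818<e^{-1/5}$.

After the first iteration, $(\xi,\zeta)=\sqrt2M(2a_2,-1)$, which has modulus $R=\sqrt2M/\cos\theta$. A step from a point of modulus $R$ changes $\xi$ by at most $R\sin\theta$. The displacement at iteration $k\ge2$ therefore satisfies
\[
|\Delta Y_+|\le M(\cos\theta)^{k-3}\,\Delta Y_- .
\]
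For $k\ge3+5\log(2M/\varepsilon)$, the right-hand side is at most $\varepsilon\Delta Y_-/2$. Since $\varepsilon M\le1/4$, \eqref{eq:extest} holds. This proves (b). \qed

\section{Conclusion}

The number of iterations that H-PDLP needs to certify infeasibility is not bounded by any polynomial in the number that direct PDHG needs. Near a nondegenerate crossing, the embedding turns a drift along the certificate into a slow rotation. Under the conditions of Theorem~\ref{thm:main}, neither the current point nor the displacement certifies infeasibility during that rotation. Theorem~\ref{thm:practical} shows that large variable bounds can have the same effect at a constant margin, despite preconditioning and adaptivity. Running direct PDHG alongside H-PDLP removes the delay on all these instances and only doubles the number of matrix-vector products.

We have not proved a matching upper bound on the detection time of H-PDLP. For adaptive primal weights, our lower bound covers only the family \eqref{eq:ex}, whose parameter $f$ is tuned to remove the transient. It also assumes exact box-cone projections and no presolve, so it is not a statement about the released code.

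\end{document}
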